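# Smooth Separable Online Convex Optimization with Switching Cost: One Value and $k$ Gradients Give Deterministic Competitive Ratio $\Theta\big(\sqrt{\log^{(k)}d}\,\big)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online convex optimization with $\ell_1$ switching cost is studied on $[0,1]^d$, where each cost function is a sum of $d$ smooth convex functions of one coordinate, each with minimum zero. With full information the competitive ratio is $2$ for every $d$. Here an algorithm sees, in each round, the total function value and the gradient at its previous action, and $k-1$ more gradients at points of its choice. For a fixed smoothness parameter $M\ge1$, the optimal deterministic competitive ratio is shown to be $\Theta\big(\sqrt{\log^{(k)}d}\,\big)$, where $\log^{(k)}$ is the $k$-fold logarithm, truncated below at $1$. Thus the known one-dimensional guarantee for a single gradient evaluation does not extend to independent copies of the problem, and $\log^*d-O(1)$ gradient evaluations are necessary and sufficient to restore it. Bounds for stale gradients, and for noisy gradients with a known error bound below the gradient magnitude, are also derived.

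## I. Introduction

In online convex optimization with switching cost (OCO-S), nonnegative convex functions $f_1,\dots,f_T$ arrive one at a time. Starting from $x_0=0$, an algorithm $\mathcal A$ chooses actions $x_t\in[0,1]^d$ and pays
$$C_{\mathcal A}=\sum_{t=1}^T f_t(x_t)+\|x_t-x_{t-1}\|_1. \tag{1}$$
Its competitive ratio $\mu_{\mathcal A}$ is the supremum of $C_{\mathcal A}/C_{\mathsf{OPT}}$ over all inputs, where $C_{\mathsf{OPT}}$ is the offline minimum of (1). All algorithms in this paper are deterministic.

We consider *separable* costs, $f_t(x)=\sum_{i=1}^d f_{t,i}(x_i)$. In the language of capacity provisioning [1], there are $d$ server pools that do not interact. The operator can measure the marginal cost of each pool, but sees only one total bill.

### A. Prior Work

When $f_t$ is fully known before $x_t$ is chosen, the optimal ratio for $d=1$ is $2$ [2], [3]. Running that algorithm on each coordinate gives ratio $2$ for separable costs in every dimension. Without separability, the ratio for chasing convex bodies and functions is $O(d)$ [4], [5], and an $\Omega(d)$ lower bound for bodies is now known in every norm [6].

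Senapati and Vaze [7] studied strongly convex costs when several gradients of the previous function are available. The closest work to ours is that of Shah, Chandrasekhar and Vaze [8]. For $d=1$ they introduced the *frugal* setting, in which only one value and one gradient are seen, both at the previous action. For $M$-smooth, $L$-Lipschitz costs, they give ratios $O(M)$, $O(M+L)$ and $O(M+L+\alpha^2)$ for their algorithm A-OBD with fresh, stale and $\alpha$-noisy gradients, respectively.

A-OBD sets its step length from the function value. Running it on $d$ coordinates therefore needs $d$ values, whereas a function evaluation returns only their sum. This difficulty does not arise for regret, where gradient-based bounds add over coordinates [9]. A related difficulty, tracking a target whose distance is unknown, costs a logarithmic factor in the horizon in the bounds of Paes Leme et al. [10], who have no switching cost. We know of no earlier bounds for separable OCO-S in which only the total value is observed.

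### B. Our Contributions

Let $\lg x=\max\{1,\log_2x\}$, and let $\Lambda_k(x)$ be its $k$-fold iterate. Let $\log^*d$ be the least $k\ge 1$ with $\Lambda_k(d)=1$. In the results below, each $f_{t,i}$ is convex and $M$-smooth with minimum zero, and $M,L\ge1$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, so they do not depend on $k$.

- With one value and $k$ fresh gradients, we give an algorithm with ratio $O(M+\sqrt{\Lambda_k(d)})$ and prove a lower bound of $\Omega(\sqrt{\Lambda_k(d)})$. For $k=1$, the information model of [8], the optimal ratio is $\Theta(M+\sqrt{\lg d})$.
- Even if all $k$ evaluations also return values, no fixed $k$ gives a ratio independent of $d$.
- With stale gradients and $L$-Lipschitz components, the optimal ratio is $\Theta(L+\sqrt{L\Lambda_k(d)})$ whenever $M=O(L)$.
- With $L$-Lipschitz components, gradient errors of known size $\alpha$ add only $O(L)$ to the upper bounds, up to constant factors, provided $\alpha$ is below the magnitude of every evaluated partial derivative.

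## II. System Model

To *inspect $f_t$ at $w$* is to receive $f_t(w)$ and $\nabla f_t(w)$, and then $\nabla f_t$ at $k-1$ further points of $[0,1]^d$. These points may be chosen adaptively and cost nothing. We consider three settings.

(a) **Fresh gradient setting:** $f_t$ is inspected at $x_{t-1}$, and then $x_t$ is chosen.

(b) **Stale gradient setting:** $x_t$ is chosen, and then $f_t$ is inspected at $x_t$.

(c) **Noisy gradient setting:** as in (a) or (b), but each partial derivative is reported with error at most $\alpha$. The value is exact.

Algorithms remember all past observations and know $d$, $k$, $M$ and, where it is assumed, $L$. We write $y_+=\max\{y,0\}$.

## III. Algorithm

The algorithm, **Multiscale Descent** (MSD), has a parameter $K\ge1$. Define
$$N=5000\,dKM,\qquad \lambda=\Lambda_k(N),\qquad q_1=1,\quad q_{j+1}=2^{\lambda q_j},\qquad \rho_j=q_j^2 .$$

Each coordinate stores its action $x$, an anchor $z\in[0,1]$, and two scales $a,b\ge0$, with
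$$x=z+a-b.$$
All four numbers start at zero. The scale $a$ is used for searching to the right, and $b$ for searching to the left.

We describe the update for a coordinate whose current function $f=f_{t,i}$ has $f'(x)\le0$. If $f'(x)>0$, reflect $[0,1]$, exchange $a$ and $b$, apply the update, and reflect back.

**Algorithm 1: MSD($K$), round $t$**

1. Receive $f_t(x_{t-1})$ and $g=\nabla f_t(x_{t-1})$. Let $r_i$ be the distance from $x_{t-1,i}$ to the end of $[0,1]$ in the descent direction. Set
$$\tilde H=f_t(x_{t-1})-\sum_i(|g_i|-2M)_+\,r_i,\qquad \iota=K\tilde H/N.$$
2. In each coordinate, for $j=1,\dots,k$, set
$$y_j=\min\{1,x+(\rho_j-1)a\},\qquad \gamma_j=(-f'(y_j))_+,\qquad p_j=\min\Big\{1,y_j+\frac{\gamma_j}{2M}\Big\}.$$
Here $y_1=x$, and one gradient evaluation gives $\gamma_j$ for all coordinates.
3. With $\theta_j(R)=\min\{K\gamma_jR,\ R,\ \gamma_j/(4M)\}$, set
$$\tau=\theta_1(b),\qquad s=\max_j\theta_j\big((p_j-z)_+\big),\qquad \sigma=\tau+s.$$
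4. Update the coordinate to
$$x'=\min\{1,x+\sigma\},\quad z'=z+s,\quad b'=b-\tfrac23\tau+s+\iota,\quad a'=x'-z'+b'.$$

Repeated gradients of one sign make the corresponding scale grow geometrically. This idea comes from RPROP [11], and the two-scale representation resembles EG$^\pm$ [12]. The function value enters only through $\iota$, which is added to all scales in the spirit of fixed share [13]. The anchor moves only by amounts that can be charged to $\mathsf{OPT}$ through the distance potential of [2], [8].

## IV. Fresh Gradient Setting

**A1.** Each $f_{t,i}:[0,1]\to\mathbb R$ is convex, has an $M$-Lipschitz derivative, where $M\ge1$, and has minimum $0$.

**Theorem 1.** *Under A1, in setting (a), for all $d,k\ge1$ and $K=\sqrt{\Lambda_k(d)}$,*
$$\mu_{\mathrm{MSD}(K)}=O\big(M+\sqrt{\Lambda_k(d)}\big).$$

Informally, the rate arises as follows. Misleading gradients can make the algorithm move $K$ times as far as $\mathsf{OPT}$ pays. On the other hand, while $\mathsf{OPT}$ lies between $y_j$ and $y_{j+1}$, the scale $a$ grows at relative rate about $K\gamma_j\rho_j$. The hitting cost of this stage is then about $\ln\rho_{j+1}/(K\rho_j)$ per unit distance to $\mathsf{OPT}$. The total value limits the search to a range of scales polynomial in $d$. A tower $\rho_1,\dots,\rho_{k+1}$ covers this range at total cost about $\Lambda_k(d)/K$, and $K$ balances the two losses. The proof is in Appendix A.

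The dependence on $d$ is optimal for every $k$.

**Theorem 2.** *Under A1, in setting (a), for all $d,k\ge1$, every deterministic algorithm has*
$$\mu_{\mathcal A}=\Omega\big(\sqrt{\Lambda_k(d)}\big).$$
*This holds even when $T\le d$ and all components are $1$-smooth and $1$-Lipschitz. For $k=1$ and unrestricted inputs satisfying A1, also $\mu_{\mathcal A}=\Omega(M)$.*

For fixed $M$, Theorems 1 and 2 show that a ratio bounded independently of $d$ is possible exactly when $k\ge\log^*d-O(1)$.

The proof uses a resisting oracle in the sense of [14]. If coordinate $i$ has so far reached a distance of about $B$ from the origin, we report slopes that decay like $(B/y)^2$. Among $k$ consecutive intervals of tower-growing lengths, one is missed by the $k-1$ extra evaluations. On a small secret set of coordinates, we hide additional cost in the missed interval. The algorithm sees the total hidden cost but cannot tell where it is, while $\mathsf{OPT}$ moves only the secret coordinates.

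Extra function values cannot remove the obstruction.

**Theorem 3.** *Under A1, in setting (a), suppose that all $k$ evaluations return the value as well as the gradient, and let $J=2^{k-1}$. Every deterministic algorithm has $\mu_{\mathcal A}=\Omega\big(\sqrt{\Lambda_J(d)/J}\big)$.*

For $k=2$ and fixed $M$, this matches Theorem 1. Theorems 2 and 3 are proved in Appendix B.

## V. Stale Gradient Setting

**A2.** Each $f_{t,i}$ is $L$-Lipschitz, where $L\ge1$.

Following [8], we play the actions of the fresh algorithm one round late. Movement then becomes more expensive, so we reduce $K$.

**Theorem 4.** *Under A1 and A2, in setting (b), run the delayed MSD($K$) with $M$ replaced by $\max\{M,L\}$ and with $K=\max\{1,\sqrt{\Lambda_k(d)/L}\}$. Its competitive ratio is*
$$O\big(M+L+\sqrt{L\Lambda_k(d)}\big).$$

The proof is in Appendix C.

### A. Lower Bound on Competitive Ratio

In the fresh setting, the dimension contributes an additive term. With stale gradients, that term is necessarily multiplied by $\sqrt L$.

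**Theorem 5.** *Under A1 and A2, in setting (b), every deterministic algorithm has $\mu_{\mathcal A}=\Omega\big(L+\sqrt{L\Lambda_k(d)}\big)$, even for $M=1$.*

The construction is the same as for Theorem 2, with one addition: a coordinate that has moved too far receives the cost $Ly$ once. See Appendix B.

## VI. Noisy Gradient Setting

The next assumption is the coordinatewise form of assumption A4 of [8]. Unlike [8], we also require $\alpha$ to be known.

**A3.** The error bound $\alpha$ is known, and every evaluated partial derivative has true magnitude greater than $\alpha$.

**Theorem 6.** *Under A1, A2 and A3, in setting (c), a variant of MSD has competitive ratio $O(M+L+\sqrt{\Lambda_k(d)})$ with fresh gradients, and $O(M+L+\sqrt{L\Lambda_k(d)})$ with stale gradients.*

Under A3 each slope can be estimated within a factor of three, which is all that MSD needs. For $d=k=1$, this removes the $\alpha^2$ term from the bound of [8] when $\alpha$ is known. The proof is in Appendix D.

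## VII. Conclusions

For smooth separable costs, observing only the total function value has a price that depends on the dimension, although the coordinates never interact. For deterministic algorithms and fixed smoothness, this price is of order $\sqrt{\log d}$ with one gradient and $\sqrt{\log\log d}$ with two. Each further gradient adds one more logarithm.

Two questions are not settled here. The first is the exact ratio when $k\ge3$ evaluations all return values. The second is the ratio of randomized algorithms against an oblivious adversary, to which our lower bounds do not apply.

## Appendix A: Proof of Theorem 1

We analyze MSD($K$) for any $1\le K\le d$. The parameters satisfy
$$\sum_{j=1}^k\frac1{\rho_j}\le2,\qquad \sum_{j=1}^k\frac{\ln(1+\rho_{j+1})}{\rho_j}\le5\lambda,\qquad \frac{\rho_{k+1}}{\rho_k}\ge\frac N2. \tag{2}$$
The first two bounds follow from $q_j\ge2^{j-1}$ and $\ln(1+\rho_{j+1})\le3\lambda q_j\ln2$. For the third, applying $2^{\lg y}\ge y$ a total of $k$ times gives $q_{k+1}\ge N$, and also $q_{k+1}\ge2^{q_k}\ge q_k^2/2$.

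For $y,y'\ge1$, both $\lg(yy')$ and $\lg(y+y')$ are at most $\lg y+\lg y'$. Hence $\Lambda_k(yy')\le\Lambda_k(y)+\Lambda_k(y')$, and
$$\lambda=O(\Lambda_k(d)+M). \tag{3}$$

Fix a round and a coordinate. All potentials below are invariant under reflection, so we assume $f'(x)\le0$.

**Lemma 1.** *We have $0\le\tilde H\le f_t(x_t)+2M\|x_t-x_{t-1}\|_1$. In a coordinate with $|f'(x)|\le2M$, we have $f(x)\le\tilde H$.*

*Proof.* The coordinate contributes $f(x)-(|f'(x)|-2M)_+(1-x)$ to $\tilde H$. If $|f'(x)|\le2M$, this equals $f(x)\ge0$. Otherwise $-f'\ge|f'(x)|-M$ on $[x,1]$, so the contribution is again nonnegative. By convexity $f(x)\le f(x')+|f'(x)|(x'-x)$. Since $0\le x'-x\le1-x$, the contribution is at most $f(x')+2M(x'-x)$. ∎

Since $s\le1-z$ and $\tau\le b$, we have $z'\le1$ and $b'\ge0$. Moreover,
$$a'=\min\{a+\tau/3+s+\iota,\ \ 1-z'+b'\}\ge0, \tag{4}$$
where the first term is the minimum if $x+\sigma\le1$. So the state remains valid.

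Convexity gives $\gamma_1\ge\dots\ge\gamma_k$. Hence $\sigma\le\gamma_1/(2M)$ and $x'\le p_1$. Each $\theta_j$ is subadditive and at most $\theta_1$, so
$$\sigma\ge\theta_j(R_j),\qquad\text{where } R_j:=b+(p_j-z)_+\ \ge\ a+p_j-x. \tag{5}$$
If $\gamma_j>0$, then convexity and smoothness give $-f'\ge\gamma_j/2$ on $[0,p_j]$. Therefore, for every $u\in[0,1]$,
$$f(u)\ge\tfrac12\gamma_j(p_j-u)_+ . \tag{6}$$

**Lemma 2.** *For every $u\in[0,1]$, $\ |z'-u|-|z-u|\le-s+8Kf(u)$.*

*Proof.* The left side equals $-s+2\min\{s,(z'-u)_+\}$. We may assume $s>0$ and $u<z'$. Let $j$ attain the maximum that defines $s$, so that $z<z'\le p_j$.

If $K\gamma_j\ge1/2$, then (6) gives $z'-u\le p_j-u\le4Kf(u)$. Otherwise $s\le(p_j-z)/2$, so $p_j-z\le2(p_j-u)$. Then $s\le K\gamma_j(p_j-z)\le4Kf(u)$, again by (6). ∎

To bound the hitting cost, define for $r\in(0,1]$ the decreasing functions
$$\omega_0(r)=\sqrt{\frac{M}{Kr}},\qquad \omega_j(r)=\frac1{K\rho_j\,(r+1/\rho_{j+1})}\quad(1\le j\le k).$$
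Let $\Psi_j(e,a)=e\int_{a/e}^1\omega_j(r)\,dr$ for $0\le a<e$, and $\Psi_j(e,a)=0$ for $a\ge e\ge0$. Put $\omega=\sum_{j=0}^k\omega_j$ and $\Psi=\sum_{j=0}^k\Psi_j$. By (2),
$$\int_0^1\omega\le2\sqrt{M/K}+5\lambda/K,\qquad r\,\omega(r)\le W:=3\sqrt{M/K}. \tag{7}$$

**Lemma 3.**

(i) *Each $\Psi_j$ is nonincreasing in $a$. The sum $\Psi$ is nondecreasing in $e$, with Lipschitz constant at most $\int_0^1\omega$.*

(ii) *$\Psi(e+s,a+s)\le\Psi(e,a)$ for $s\ge0$.*

(iii) *$\Psi(e,b-2\tau/3)-\Psi(e,b)\le2We\tau/b$ for $0<\tau\le b$.*

*Proof.* Each $\Psi_j$ is continuous. For $r=a/e\in(0,1)$, we have $\partial_a\Psi_j=-\omega_j(r)$ and $\partial_e\Psi=\int_r^1\omega+r\omega(r)$. Since $\omega$ is decreasing, $\partial_e\Psi$ is at most both $\int_0^1\omega$ and $\omega(r)$. This proves (i) and (ii). For (iii), integrate $|\partial_a\Psi|\le We/a\le3We/b$ over $a\in[b-2\tau/3,b]$. ∎

The potential of a coordinate relative to a point $u\in[0,1]$ is
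$$\Phi=2M(u-x)^2+18\,\Psi\big((u-z)_+,a\big)+18\,\Psi\big((z-u)_+,b\big).$$
Let $\Phi'$ be its value after the update, with the same $u$.

**Lemma 4.** $\ f(x')+\Phi'-\Phi\le(5+36KW)f(u)+(3+36W)\sigma.$

*Proof.* We start with the third term of $\Phi$. If $\tau=0$, it does not increase, by Lemma 3(i) and (ii). If $\tau>0$, Lemma 3 and $z\le x+b$ give
$$\Psi((z'-u)_+,b')-\Psi((z-u)_+,b)\le2W\frac\tau b\big((x-u)_++b\big)\le2W\big(Kf(u)+\sigma\big).$$
The last step uses $\tau/b\le K\gamma_1$ and $f(u)\ge\gamma_1(x-u)_+$. This accounts for the terms containing $W$ in the lemma. It remains to bound $f(x')$ plus the change in the first two terms of $\Phi$ by $5f(u)+3\sigma$.

The second term never increases. Indeed $z'\ge z$, and by (4) either $a'\ge a$ or $a'\ge(u-z')_+$.

**Case 1: $u\le x'$.** The function $f$ is nonincreasing on $[0,p_1]$, so $f(x')\le f(u)$. By (6), the first term of $\Phi$ increases by at most
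$$4M(x'-x)(x'-u)\le2\gamma_1(p_1-u)\le4f(u).$$

**Case 2: $u>x'$.** Now $x'=x+\sigma<1$, so (4) gives
$$a'-a\ge\sigma/3+\iota. \tag{8}$$
Put $e=(u-z)_+$ and $\Delta_j=\Psi_j(e,a)-\Psi_j(e,a')\ge0$. The second term of $\Phi$ decreases by at least $18\sum_{j=0}^k\Delta_j$. The first term decreases by an amount $Q\ge4M\sigma(u-x')$.

Let $y_{k+1}=1$ and $I_j=[x',u]\cap[y_j,y_{j+1}]$, and define
$$D_j=\int_{I_j}(-f')_+\ \le\ \gamma_j|I_j|.$$
Then $f(x')\le f(u)+\sum_jD_j$, so it suffices to prove
$$\sum_{j=1}^kD_j\le Q+3\sigma+18\sum_{j=0}^k\Delta_j. \tag{9}$$
We sort the indices $j\in\{1,\dots,k\}$ into four types, giving each index the first type that applies.

*Type A: $\sigma\ge\gamma_j/(4M)$.* Then $\gamma_j(u-x')\le Q$.

For any other index, (5) gives $\sigma\ge\min\{K\gamma_j,1\}R_j$. If $K\gamma_j\ge1$, then $\sigma\ge p_j-x\ge\min\{1-x,\gamma_j/(2M)\}$. This is impossible, because $x+\sigma<1$ and $\sigma<\gamma_j/(4M)$. Thus
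$$K\gamma_j<1,\qquad \sigma\ge K\gamma_jR_j. \tag{10}$$
Note also that $u-x'\le u-x\le e+b\le e+R_j$.

*Type B: $R_j\ge e/2$.* Then $\gamma_j(u-x')\le3\gamma_jR_j\le3\sigma$.

For the remaining indices, $R_j<e/2$. This implies $p_j<u\le1$, so neither $y_j$ nor $p_j$ was truncated at $1$. By (5),
$$\rho_ja+\frac{\gamma_j}{2M}\le R_j<\frac e2,\qquad u-x'\le2e. \tag{11}$$

*Type C: $K\gamma_j\rho_j\ge1$.* Let $\delta=\frac13\big(a+K\gamma_j^2/(2M)\big)$. By (10) and (11), $\delta\le K\gamma_jR_j/3\le\sigma/3$ and $a+\delta\le e$. Also $a+\delta\le4\delta$. Using (8) and $e\le1$,
$$\Delta_0\ge\delta\sqrt{\frac{Me}{K(a+\delta)}}\ge\frac12\sqrt{\frac{Me\delta}K}\ge\frac{\gamma_j\sqrt e}{2\sqrt6}\ge\frac{\gamma_je}5.$$
Hence $\gamma_j(u-x')\le10\Delta_0$.

*Type D: $K\gamma_j\rho_j<1$.* Let
$$\eta=\frac{K\rho_jD_j}{9e},\qquad \delta=\eta\Big(a+\frac e{\rho_{j+1}}\Big).$$
Since $D_j\le2\gamma_je$, we have $\eta\le\frac29K\gamma_j\rho_j\le\frac29$. By (10) and (11), this gives $a+\delta\le e$ and $\eta a\le2\sigma/9$. The other part of $\delta$ equals $K\rho_jD_j/(9\rho_{j+1})$, and we bound it as follows.

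- If $j<k$, then $D_j\le\gamma_j\rho_{j+1}a$, so this part is at most $\sigma/9$.
- If $j=k$, then $|f'(x)|\le\gamma_k+M\le2M$. Lemma 1 gives $D_k\le f(x)\le\tilde H$, so by (2) this part is at most $\iota$.

In both cases $\delta\le a'-a$, by (8). Therefore
$$\Delta_j\ge\frac e{K\rho_j}\ln(1+\eta)\ge\frac{e\eta}{2K\rho_j}=\frac{D_j}{18}.$$

The intervals $I_j$ have total length $u-x'$. So the indices of types A, B and C together contribute at most $\max\{Q,3\sigma,10\Delta_0\}$ to $\sum_jD_j$. Each index of type D contributes at most $18\Delta_j$. This proves (9). ∎

We now sum over rounds and coordinates. Let $\mathcal H^*$ and $\mathcal M^*$ be the total hitting and switching costs of $\mathsf{OPT}$, and let $\mathcal H$ be the total hitting cost of MSD. Let $S$ and $I$ be the sums of $\sigma$ and $\iota$ over all rounds and coordinates. The switching cost of MSD is at most $S$. In each round we first move $u$ to the new action of $\mathsf{OPT}$, and then apply the lemmas. All potentials are nonnegative and start at zero.

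Lemma 2 gives $\sum s\le\mathcal M^*+8K\mathcal H^*$. By (4), $a'+b'\le a+b-\tau/3+2s+2\iota$, so $\sum\tau\le6\sum s+6I$. Hence
$$S\le7\mathcal M^*+56K\mathcal H^*+6I. \tag{12}$$
By (7) and Lemma 3(i), $\Phi$ is $(40M+90\lambda/K)$-Lipschitz in $u$. Define
$$E=(40M+90\lambda/K)\mathcal M^*+(5+36KW)\mathcal H^*.$$
Summing Lemma 4 gives the following bound, in which we keep a spare factor of $3$ for Appendix D:
$$\mathcal H/3\le E+(3+36W)S\le E+111MS. \tag{13}$$
By Lemma 1 and (13),
$$6I\le\frac{6(\mathcal H+2MS)}{5000M}\le\frac E{2M}+\frac S2.$$
Substituting in (12) gives $S\le14\mathcal M^*+112K\mathcal H^*+E/M$.

Put $\Xi=M+K+\Lambda_k(d)/K$. From (3) and $KW=3\sqrt{MK}$ we get $E=O(\Xi)\,C_{\mathsf{OPT}}$. The bound on $S$ and the first inequality in (13) now give
$$S=O(K+\Xi/M)\,C_{\mathsf{OPT}},\qquad \mathcal H=O(\Xi)\,C_{\mathsf{OPT}}. \tag{14}$$
Taking $K=\sqrt{\Lambda_k(d)}$ proves Theorem 1. ∎

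## Appendix B: Proof of Theorems 2, 3 and 5

**One-round bounds.** In the fresh setting with $k=1$, use a single coordinate and the functions $\frac M{12}(1-2y)^2$ and $\frac M{12}(1-y)^4$. Both satisfy A1, and they have the same value and derivative at $0$. The first is at least $M/480$ for $y\ge0.6$, and the second is at least $M/480$ for $y\le0.6$. Since $C_{\mathsf{OPT}}\le1$, we get $\mu_{\mathcal A}\ge M/480$.

In the stale setting, $x_1$ is chosen without information. One of the functions $Ly$ and $L(1-y)$ then gives $\mu_{\mathcal A}\ge L/2$.

**Parameters.** Let $\vartheta=1$ in the fresh setting and $\vartheta=L$ in the stale setting. Let $(J,\kappa)=(k,1)$ for Theorems 2 and 5, and $(J,\kappa)=(2^{k-1},2^{1-k})$ for Theorem 3. Set
$$h=\lfloor\Lambda_J(d)/8\rfloor-1,\qquad\Gamma=\kappa h.$$
If $\Gamma<2\vartheta$, then $\kappa\Lambda_J(d)\le32\vartheta$, and the claims follow from $\mu_{\mathcal A}\ge\vartheta/2$. So assume $\Gamma\ge2\vartheta$, which implies $h\ge2$. All three theorems then follow from the bound
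$$\mu_{\mathcal A}\ge\sqrt{\vartheta\Gamma}/224. \tag{15}$$

Define
$$n=\lfloor(\log_2d)/8\rfloor,\quad D=2^{8n},\quad\beta=4^{-n},\quad\varepsilon=\beta/2,\quad\pi=\sqrt{\vartheta/\Gamma},\quad V=n\beta D.$$
Note that $\pi\le1$ and $\pi\Gamma\ge\vartheta\ge1$. We use $D\le d$ coordinates and at most $D$ rounds. All other components are zero.

Let $n_0=0$ and $n_{j+1}=n_j+1+h4^{n_j}$. Then $8n_1\le\Lambda_J(d)$. For $j\ge1$ we have $h\le n_j-1$, so $n_{j+1}\le n_j4^{n_j}$ and $8n_{j+1}\le2^{8n_j}$. It follows that $8n_J\le\log_2d$, and thus $3\le n_J\le n$.

**Hidden data.** For each coordinate draw $\ell_i$ with $\Pr(\ell_i=r)=2^{-r}$ for $r\ge1$, and $\xi_i\in\{0,1\}$ with $\Pr(\xi_i=1)=\pi$. All draws are independent. Set
$$U_i=\beta\,2^{\min\{\ell_i,2n\}}\le1,\qquad c_i=\beta\,2^{\min\{\ell_i,n\}-1}.$$
Randomness is used only to show that one bad input exists for the given deterministic algorithm.

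**The answers.** We first specify what the algorithm is told, and later construct functions that agree with it. The algorithm is extended arbitrarily to inconsistent answers.

Let $w_t$ be the point at which $f_t$ is inspected. Let $B_{t,i}$ be the least number $\beta2^r$, with $r\ge0$ an integer, that is at least $\max_{t'\le t}w_{t',i}$. Coordinate $i$ is *alive* in round $t$ if $B_{t,i}\le c_i$. It *dies* in the first round in which this fails, and in that round $w_{t,i}>c_i$. Put
$$m_t=\sum_{i\text{ alive}}B_{t,i}.$$
A round is *open* if $m_t\ge2^{4n}$. The input ends after the first round that is not open, or after round $D$, whichever is earlier.

For $B\ge\beta$, let $\varphi_B(y)=\varepsilon\min\{1,(B/y)^2\}$, with $\varphi_B(0)=\varepsilon$. This function is nonincreasing, $1$-Lipschitz, and convex on $[B,\infty)$. Its integral over $[0,1]$ is at most $2\varepsilon B$. Define a separable *visible function* $G_t$ as follows.

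- In an open round, an alive coordinate has $G_{t,i}(y)=\int_y^1\varphi_{B_{t,i}}$.
- In the stale setting, a coordinate that dies in round $t$ has $G_{t,i}(y)=Ly$.
- All other components are zero.

Every gradient request is answered according to $G_t$. In a round that is not open, values are also answered according to $G_t$, and we set $f_t=G_t$. In an open round, the value reported at $w_t$ is
$$G_t(w_t)+Z_t,\qquad Z_t=\varepsilon\pi\Gamma m_t/16.$$

**Choosing windows.** In an open round, an alive coordinate has the $J$ *windows*
$$\big(2^{n_j}B_{t,i},\ 2^{n_{j+1}}B_{t,i}\big),\qquad 0\le j<J.$$
These are disjoint open subintervals of $[0,1]$, all to the right of $w_{t,i}$. We choose a set of *retained* alive coordinates with $\sum_{i\text{ retained}}B_{t,i}\ge\kappa m_t$. For each of them we choose a window that contains no evaluated point of that coordinate.

For Theorems 2 and 5, we retain all alive coordinates. There are $k$ windows and only $k-1$ further points, so we can take the first window that is missed.

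For Theorem 3, we choose the windows while answering the value requests. Initially every alive coordinate is retained, with its block of $J$ windows. Suppose that a further point $y$ is evaluated. For each retained $i$, either the upper half of its block lies to the right of $y_i$, or else the lower half lies to the left of $y_i$. This splits the retained coordinates into two classes. We keep the class with the larger total of $B_{t,i}$, together with the corresponding half-blocks. We report the value $G_t(y)+Z_t$ if the kept windows are to the right, and $G_t(y)$ otherwise. After $k-1$ steps, each retained coordinate has one window, and at least a fraction $2^{1-k}$ of $m_t$ remains.

**The true functions.** Consider a retained coordinate with $B=B_{t,i}$ and chosen window $(A,A')=(2^{n_j}B,2^{n_{j+1}}B)$. Suppose that $\xi_i=1$ and $4A\le U_i\le A'$. On $[A,U_i]$, let $\chi_i$ be the chord of $\varphi_B$ minus $\varphi_B$, and let $\chi_i=0$ elsewhere. For all other coordinates let $\chi_i\equiv0$.

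Write $X_i=\int_0^1\chi_i\in[0,\varepsilon]$. When $\chi_i\not\equiv0$,
$$X_i\ge\varphi_B(A)\frac{U_i-A}2-\varphi_B(A)A\ge\frac{\varepsilon4^{-n_j}U_i}8. \tag{16}$$

**Lemma 5.** *If $\sum_iX_i\ge Z_t$ in an open round, then all answers in that round agree with the function $f_t$ whose components are*
$$f_{t,i}(y)=G_{t,i}(y)+\nu\int_y^1\chi_i,\qquad \nu=Z_t\Big/\sum_iX_i.$$
*These components are convex, $1$-smooth and $\vartheta$-Lipschitz, and have minimum zero.*

*Proof.* For an alive coordinate, $-f_{t,i}'=(1-\nu)\varphi_B+\nu(\varphi_B+\chi_i)$ with $\nu\in[0,1]$. This is nonincreasing and $1$-Lipschitz, and takes values in $[0,\varepsilon]$. Also $f_{t,i}(1)=0$. The other components are $0$ or, in the stale setting, $Ly$.

The gradients agree with the answers because $\chi_i$ vanishes at every evaluated point. The added terms sum to $Z_t$ at a point to the left of all chosen windows, and to $0$ at a point to the right of all of them. So the values agree as well. ∎

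**Lemma 6.** *With positive probability, $\sum_iX_i\ge Z_t$ in every open round, and*
$$\sum_ic_i\ge V/4,\qquad\sum_i\xi_iU_i\le12\pi V.$$

*Proof.* We use the Chernoff bound in the following form: a sum of independent $[0,1]$-valued variables, with total mean $\mu$, is below $\mu/2$ with probability at most $\exp(-\mu/8)$.

Condition on the alive sets of rounds $1,\dots,t$, where round $t$ is open. These sets determine all requests and answers through round $t$, and hence the retained coordinates and their windows. The conditioning event is an intersection of conditions on the individual $\ell_i$, and does not involve the $\xi_i$. For an alive coordinate with $B=\beta2^r$, we have $r<n$ and the condition is $\ell_i>r$. Therefore the $X_i$ are conditionally independent, and
$$\Pr(U_i=2^vB)=2^{-v}\qquad(1\le v\le n).$$

Exactly $h4^{n_j}$ integers $v$ satisfy $n_j+2\le v\le n_{j+1}$, and all of them are at most $n$. By (16), each retained coordinate has conditional mean $\mathbb EX_i\ge\varepsilon\pi hB/8$. Summing gives
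$$\mathbb E\sum_iX_i\ge\varepsilon\pi\Gamma m_t/8=2Z_t.$$
Apply the Chernoff bound to the variables $X_i/\varepsilon$. The round fails with probability at most $\exp(-\pi\Gamma m_t/64)\le\exp(-2^{4n}/64)$.

Next, $\mathbb Ec_i=\beta(n+1)/2$, so $\sum_ic_i<V/4$ has probability at most $\exp(-V/16)$. Finally, $\mathbb EU_i=\beta(2n+1)\le3n\beta$. By Markov's inequality, the last condition fails with probability at most $1/4$. Since $n\ge3$,
$$2^{8n}\exp(-2^{4n}/64)+\exp(-V/16)+1/4<1.\qquad∎$$

Fix hidden data as in Lemma 6. By Lemma 5, they define a valid input on which the algorithm receives exactly the specified answers. Let $Y=\varepsilon\sum_{t\text{ open}}m_t$.

**Cost of $\mathsf{OPT}$.** In coordinate $i$, play $\xi_iU_i$ while it is alive and $0$ afterwards. This avoids every added term $\nu\int_y^1\chi_i$ and every penalty $Ly$. An alive coordinate then costs at most $2\varepsilon B_{t,i}$ in an open round. Thus
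$$C_{\mathsf{OPT}}\le24\pi V+2Y. \tag{17}$$

**Cost of the algorithm.** We have $C_{\mathcal A}\ge\sum_tf_t(w_t)$. In the stale setting this holds because $w_t=x_t$. In the fresh setting it holds because $w_t=x_{t-1}$ and all components are $1$-Lipschitz. Hence
$$C_{\mathcal A}\ge\sum_{t\text{ open}}Z_t=\pi\Gamma Y/16. \tag{18}$$

We also claim that
$$C_{\mathcal A}\ge\vartheta V/8. \tag{19}$$
If all $D$ rounds are open, (18) gives $C_{\mathcal A}\ge\vartheta\beta D2^{4n}/32\ge\vartheta V/8$.

Otherwise, the last round has $m_t<2^{4n}$. The coordinates still alive then have $\sum c_i\le2^nm_t<2^{5n}\le V/8$. So the dead coordinates have $\sum c_i\ge V/8$. Each dead coordinate has cost the algorithm at least $\vartheta c_i$, through movement in the fresh setting and through the penalty $Ly$ in the stale setting. This proves (19).

Combining (17), (18) and (19),
$$C_{\mathsf{OPT}}\le\Big(\frac{192\pi}\vartheta+\frac{32}{\pi\Gamma}\Big)C_{\mathcal A}=\frac{224}{\sqrt{\vartheta\Gamma}}\,C_{\mathcal A},$$
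which proves (15). ∎

## Appendix C: Proof of Theorem 4

Replace $M$ by $\max\{M,L\}$, and let $x_t$ denote the actions of the fresh MSD($K$). The stale algorithm plays $x_{t-1}$ in round $t$. It then inspects $f_t$ at $x_{t-1}$, which is what is needed to compute $x_t$. By A2 and (14), its cost is at most
$$\mathcal H+(L+1)S=O(\Xi+LK)\,C_{\mathsf{OPT}}=O\big(M+LK+\Lambda_k(d)/K\big)\,C_{\mathsf{OPT}}.$$
The stated $K$ satisfies $1\le K\le d$, $LK\le L+\sqrt{L\Lambda_k(d)}$ and $\Lambda_k(d)/K\le\sqrt{L\Lambda_k(d)}$. ∎

## Appendix D: Proof of Theorem 6

Replace $M$ by $\max\{M,L\}$. Then $\tilde H=f_t(x_{t-1})$, which is known exactly.

Let $\hat g$ be the reported value of a partial derivative $g$. By A3 they have the same sign, and
$$|g|/3\le(|\hat g|+\alpha)/3\le|g|.$$
Define $\gamma_j$ as the largest of the estimates $(|\hat g|+\alpha)/3$ at those points $y_j,\dots,y_k$ where the reported derivative is negative. If there is no such point, let $\gamma_j=0$. By convexity,
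$$\gamma_1\ge\dots\ge\gamma_k,\qquad\gamma_j\le(-f'(y_j))_+\le3\gamma_j.$$

Appendix A uses $\gamma_j$ as an upper bound on a true slope in only two places, both in Case 2 of Lemma 4. One is the inequality $|f'(x)|\le2M$, which now follows from A2. The other is $D_j\le\gamma_j|I_j|$, which holds once $D_j$ is replaced by $D_j/3$.

Hence Lemma 4 holds with $f(x')/3$ in place of $f(x')$. This still gives (13), and therefore (14). The choices of $K$ in Theorems 1 and 4 give the two bounds. ∎
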